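# Dynamic Assortment Optimization with Changing Features beyond the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers at most $K$ products to each of $T$ customers. Product features change over time, possibly in response to past sales, and the $d$ parameters of the choice model are unknown. Under the multinomial logit model the optimal regret is $\tilde O(d\sqrt T)$, and the regularity constants of the model can be confined to logarithms and an additive term. We determine what replaces this rate for other choice models.

For every smooth model that is regularly identified by a short phase of random features, an upper confidence bound policy has regret $\tilde O(d^{3/2}\sqrt T)$ plus a term that does not grow with $T$. No policy can lower the exponent $3/2$, even for a mixture of two well-separated logit segments. More generally, we find the optimal exponent for every order of identification and every polynomial length of the random phase.

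For nested logit with unknown dissimilarity parameters the exponent is $1$, and no random phase is needed. For mixed logit with arbitrarily close segments, it is $2$ for two segments and $5/2$ for any fixed number $m\ge5$ of segments. None of the upper bounds depends on the number of products.

**Keywords:** dynamic assortment optimization, contextual bandits, mixed logit, nested logit, minimax regret.

## 1 Introduction

An online seller shows each customer a few products from a large catalog. The best selection depends on how customers substitute among products, which must be learned from the sales themselves. Products are described by features. Some of these, such as ratings and popularity, change during the season, partly because of what has been sold.

Chen, Wang and Zhou (2020) treated this problem under the multinomial logit (MNL) model with linear utilities. Their policy starts with a short phase in which features are random. It then uses upper confidence bounds (UCB) built from the Fisher information, and from then on the features may be adversarial. Their guarantee has the form

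$$
\mathrm{Regret}\le C\,d^{a}\sqrt T\,\log^C(\Gamma T)+\Gamma^C \tag{1}
$$

with $a=1$. Here $\Gamma\ge2$ is the product of $d$, $K$ and the regularity constants of the instance. These constants can be very large, and the strength of (1) is that they do not multiply $\sqrt T$. We call the smallest $a$ for which some policy achieves (1) on a class of instances the *exponent* of that class.

MNL gives all customers the same taste coefficients and forces proportional substitution. Chen, Wang and Zhou therefore asked for an extension to nested logit and other popular choice models. Their tools are a pilot estimate, a local maximum likelihood estimate and the Delta method. These apply to any smooth parametric family, so one might expect the exponent to be $1$ in general. We show that it is not, and we find the correct values.

| Choice model | Exponent | Theorems |
|---|---|---|
| All smooth, regularly identified models | $3/2$ | 1, 2 |
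| All smooth models identified at order $k$ | $(\lfloor 2k\rfloor+1)/2$ | 1, 2 |
| Nested logit, unknown dissimilarities | $1$ | 3 |
| Mixed logit, $m\ge2$ separated segments | $3/2$ | 4, 5 |
| Mixed logit, two arbitrary segments | $2$ | 4, 5 |
| Mixed logit, $m\ge5$ arbitrary segments | $5/2$ | 4, 5 |

*Table 1. Each entry is tight for every fixed $K$. The numbers of nests and segments are fixed, and the random phase lasts at least $\sqrt T$ periods.*

The first contribution is an upper bound for all smooth models, attained by a single policy. The seller can afford about $\sqrt T$ periods of pure exploration, which locate a regular parameter to accuracy $T^{-1/4}$. The error of the Delta method is then of order $T^{-1/2}$ per period, which is as large as the regret itself. To keep the curvature of the model out of the leading term, the seller must also learn the roughly $d^2$ quadratic terms. Cubic terms are negligible. With $d$ parameters and $D$ relevant Taylor terms, the regret is $\tilde O(\sqrt{dDT})$.

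The second contribution is a matching lower bound. With a fixed catalog, a seller can use partial knowledge to choose more informative products, so learning accelerates. Changing features can prevent this. In each period our adversary withdraws the more informative half of the possible products. By concentration of measure, the remaining half still contains a profitable product, which the seller cannot find.

The third contribution concerns nested and mixed logit. Nested logit behaves like MNL, but mixed logit does not. When segments can merge, their parameters are estimated at rates that deteriorate with the number of segments. The exponent nevertheless stops at $5/2$, because the slowest directions lie in a subspace of bounded dimension.

Our results are statistical, and the policy need not run in polynomial time. The lower bounds use exponentially many products, as that of Chen, Wang and Zhou does. They also use features that react to past sales.

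### 1.1 Related work

For MNL, Perivier and Goyal (2022) and Lee and Oh (2024, 2025) removed the random phase, and Lee and Oh obtained matching bounds. Moving curvature constants out of the leading term is also central for logistic bandits (Faury et al., 2020). These analyses rely on the logit form. Chen, Shi, Wang and Zhou (2021) study nested logit without features. Zhang and Luo (2024) allow general utility functions within MNL, with regret polynomial in the number of products.

The closest upper bounds combine exploration with a first-order expansion. Liu and Wang (2023) obtain $\tilde O(d^2\sqrt T/\lambda)$ for smooth scalar rewards, where $\lambda$ measures identifiability. Hwang, Kim and Oh (2025) use a similar scheme for MNL with nonlinear utilities. In both papers the identification constant multiplies $\sqrt T$.

Optimism over a likelihood-based confidence set is a known principle (Russo and Van Roy, 2013; Liu et al., 2023), and Bakhtiari et al. (2026) localize its analysis for generalized linear models. Our Lemmas 1 and 2 adapt standard arguments of Wong and Shen (1995) and Abbasi-Yadkori et al. (2011).

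The rate $d^{3/2}\sqrt T$ is known as an upper bound for low-rank bandits, where it was conjectured to be tight (Jun et al., 2019; Lu et al., 2021). Lattimore and Hao (2021) showed that for quadratic rewards on the unit ball, accelerating information gives $d\sqrt T$ instead. Huang et al. (2021) obtain rates of order $\sqrt{d^sT}$ for low-rank polynomials of degree $s$ on the ball. Our adversary is designed to stop this acceleration.

For mixtures we compare moments in the manner of Wu and Yang (2020). We also use an idea of Doss et al. (2023): second moments control a high-dimensional mixture outside a small subspace.

### 1.2 Notations and paper organization

We write $\|\cdot\|$ for Euclidean and operator norms, and $\sigma(x)=1/(1+e^{-x})$. The letters $c$ and $C$ denote positive constants that may change from line to line. Each theorem says what they depend on. We assume $T\ge2$.

Section 2 states the problem. Sections 3 and 4 give the general upper and lower bounds. Section 5 treats nested and mixed logit, and Section 6 concludes. The lemmas are proved in the appendix.

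## 2 The problem setup

In period $t$ the seller sees features $v_{tj}$ and revenues $r_{tj}\in[0,1]$ of $N$ products. These may depend on the entire past. The seller offers a set $S_t$ with $|S_t|\le K$ and observes a choice $i_t\in S_t\cup\{0\}$ drawn from $p_{\theta_0,t}(\cdot|S_t)$. Option $0$ is no purchase and earns nothing.

The function $p_{\theta,t}(\cdot|S)$ is known. It depends on $t$ and $S$ only through the features of the offered products. The unknown $\theta_0$ lies in a compact convex set $\Theta\subset\mathbb R^d$. With $R_t(S;\theta)=\sum_{j\in S}r_{tj}\,p_{\theta,t}(j|S)$, the regret is

$$
\mathrm{Regret}=\mathbb E\sum_{t=1}^T\Big[\max_{|S|\le K}R_t(S;\theta_0)-R_t(S_t;\theta_0)\Big].
$$

Let $\psi_t(\theta|S)$ be the vector of square roots of the choice probabilities, and define the Hellinger distance

$$
H_t(\theta)=\|\psi_t(\theta|S_t)-\psi_t(\theta_0|S_t)\|.
$$

It dominates total variation, so $|R_t(S_t;\theta)-R_t(S_t;\theta_0)|\le H_t(\theta)$.

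An *exploration rule* of length $T'$ selects, in each period $t\le T'$, an assortment whose features are independent of the past and have a fixed law. One example is to offer a single random product while features are i.i.d. We write $\bar H(\theta)^2$ for the expectation of $H_t(\theta)^2$ under the rule.

We often use the logit probabilities with a known no-purchase weight $w_0\ge1$:

$$
q_j(U)=\frac{e^{U_j}}{w_0+\sum_{i\in S}e^{U_i}}\quad(j\in S),\qquad q_0=1-\sum_{j\in S}q_j .
$$

The derivatives of the logarithm of the denominator are cumulants. Hence each derivative of $\log q_j$, as a multilinear form on $\ell_\infty$, is bounded by a constant that depends only on its order. It follows that the derivatives of $q_j$ and $\sqrt{q_j}$ are bounded by constant multiples of $q_j$ and $\sqrt{q_j}$.

## 3 A likelihood-ratio UCB policy and its regret

**Algorithm 1.** The inputs are an exploration length $T_0$ and a radius $\omega$. Set $\mathcal C_0=\Theta$. For $t=1,\dots,T$:

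1. If $t\le T_0$, offer the assortment selected by the exploration rule.
2. If $t>T_0$, offer an assortment that maximizes $\max_{\theta\in\mathcal C_{t-1}}R_t(S;\theta)$. If $\mathcal C_{t-1}$ is empty, offer any assortment.
3. Observe $i_t$. With $\ell_t(\theta)=\sum_{t'\le t}\log p_{\theta,t'}(i_{t'}|S_{t'})$, set
$$\mathcal C_t=\{\theta\in\mathcal C_{t-1}:\ \ell_t(\theta)\ge\max\nolimits_{\Theta}\ell_t-\omega\}.$$

The policy never linearizes the model. Taylor expansions appear only in the analysis, so the same policy attains every entry of Table 1.

### 3.1 Regret analysis

Fix real numbers $k\ge1$ and $\alpha\in(0,1]$, and put

$$
\bar\alpha=\min\{\alpha,1/2\},\qquad s=\lfloor k/\bar\alpha\rfloor .
$$

We make two assumptions.

* **(A1)** For some $L\ge2$, the diameter of $\Theta$ is at most $L$. Each $\psi_t(\cdot|S)$ has continuous derivatives of orders $1,\dots,s+1$, with multilinear norms at most $L$.
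* **(A2)** There is an exploration rule of length $\lceil T^\alpha\rceil$ such that $\bar H(\theta)^2\ge\lambda\|\theta-\theta_0\|^{2k}$ for all $\theta\in\Theta$, where $\lambda\in(0,1]$.

We call $k$ the *order of identification*, and we call the case $k=1$ *regular*. By compactness, (A2) holds with $k=1$ whenever the exploration rule identifies $\theta_0$ and has nonsingular Fisher information. Neither assumption requires a random utility representation or a concave likelihood.

**Theorem 1.** *Assume (A1) and (A2), and let $\Gamma=dLK/\lambda$. With $T_0=\lceil T^{\bar\alpha}\rceil$ and $\omega=12d\log(LKT)$, Algorithm 1 satisfies*

$$
\mathrm{Regret}\le C\,d^{(s+1)/2}\sqrt T\,\log(\Gamma T)+\Gamma^C,
$$

*where $C$ depends only on $k$ and $\alpha$.*

For regular models the exponent is $3/2$ as soon as $\alpha>1/3$. A shorter random phase costs powers of $d$. The exponent is $2$ for $\alpha\in(1/4,1/3]$, it is $5/2$ for $\alpha\in(1/5,1/4]$, and so on.

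### 3.2 Proof of Theorem 1

The proof has three steps. The first two are used again in Section 5.

#### 3.2.1 Analysis of the confidence sets

**Lemma 1.** *Suppose that $\Theta$ has diameter at most $L$ and that each $\psi_t(\cdot|S)$ is $L$-Lipschitz, where $L\ge2$. Let $T_0\ge0$ and $\omega=12d\log(LKT)$. With probability at least $1-1/T$, for all $t\ge T_0$ we have $\theta_0\in\mathcal C_t$ and*

$$
T_0\bar H(\theta)^2+\sum_{t'=T_0+1}^{t}H_{t'}(\theta)^2\le2\omega\qquad\text{for all }\theta\in\mathcal C_t .
$$

Call this event $\mathcal E$, and define the width $W_t=\sup_{\theta\in\mathcal C_{t-1}}H_t(\theta)$. On $\mathcal E$, optimism bounds the loss in period $t>T_0$ by $W_t$. Therefore

$$
\mathrm{Regret}\le T_0+1+\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t>T_0}W_t\Big]. \tag{2}
$$

#### 3.2.2 The elliptical potential lemma in a lifted space

**Lemma 2.** *Suppose that $\mathcal E$ holds. Let $\mathcal T\subseteq\{T_0+1,\dots,T\}$ and $\rho,\Lambda\ge2$. Suppose there are a map $\phi:\mathcal C_{T_0}\to\mathbb R^D$ and matrices $J_t$, with $\|\phi(\theta)\|\le\Lambda$ and $\|J_t\|\le\Lambda$, such that*

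$$
\rho^{-1}\|J_t\phi(\theta)\|-T^{-1/2}\le H_t(\theta)\le\rho\|J_t\phi(\theta)\|+T^{-1/2} \tag{3}
$$

*for all $t\in\mathcal T$ and $\theta\in\mathcal C_{t-1}$. Then $\sum_{t\in\mathcal T}W_t^2\le C\rho^4D\omega\log(\Lambda T)$ for a universal constant $C$.*

The radius $\omega$ scales with the number of parameters, however large $D$ is. If $\rho$ is a constant and $L,\Lambda\le\Gamma^C$, then the Cauchy–Schwarz inequality gives

$$
\sum_{t\in\mathcal T}W_t\le C\sqrt{dDT}\,\log(\Gamma T). \tag{4}
$$

#### 3.2.3 Analysis of the Taylor expansion

On $\mathcal E$, Lemma 1 and (A2) show that every $\theta\in\mathcal C_{T_0}$ satisfies

$$
\|\theta-\theta_0\|\le\tau:=\big(2\omega/(\lambda T_0)\big)^{1/(2k)}.
$$

Put $h=\theta-\theta_0$ and $\phi(\theta)=(h,h^{\otimes2},\dots,h^{\otimes s})$, so that $D\le sd^s$. Let $J_t$ collect the Taylor coefficients of $\psi_t(\cdot|S_t)$ at $\theta_0$. By (A1), both $\phi$ and $J_t$ have norm at most $\Gamma^C$, and

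$$
\|\psi_t(\theta|S_t)-\psi_t(\theta_0|S_t)-J_t\phi(\theta)\|\le L\tau^{s+1}.
$$

The definition of $s$ gives $\bar\alpha(s+1)/(2k)>1/2$. Hence $L\tau^{s+1}\le T^{-1/2}$ once $T\ge\Gamma^C$. In that case (3) holds for all $t>T_0$, and the theorem follows from (2) and (4). Otherwise the regret is at most $T\le\Gamma^C$. ∎

## 4 Lower bound

The next theorem shows that Theorem 1 has the right exponent for every $k$, $\alpha$ and $K$.

**Theorem 2.** *There are $c,C>0$, depending only on $k$ and $\alpha$, with the following property. For all $K\ge1$, $d\ge C$ and $T\ge(dK)^C$ there is a choice model in which every policy has regret at least $c\,d^{(s+1)/2}\sqrt T$ on some instance that satisfies (A1) and (A2) with $\Gamma\le(dK)^C$.*

Taking $T$ to be a large power of $d$ rules out (1) for every smaller exponent. This remains true if the additive term in (1) is multiplied by $T^b$ with $b<1/2$. When $\alpha=1$, the bound holds even though the seller can explore in every period.

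### 4.1 Proof of Theorem 2

We first give a general construction, which Section 5 also uses. We then apply it to polynomial utilities.

#### 4.1.1 Adversarial construction and the Bayes risk

Fix integers $n,s\ge1$, and let $Q=\{\pm n^{-1/2}\}^n$. The unknown parameter is indexed by $u\in Q$. Write $p_u$ and $R_u$ for the choice probabilities and expected revenues.

The catalog in period $t$ is built from a set $A_t\subset Q$. It contains *labelled* products, each determined by a label $x\in A_t$. It also contains unlabelled products, whose features are independent of $u$ and of the past.

Certain assortments are designated as *standard*. Each of them contains a labelled product. For each $x\in A_t$ there is a standard assortment $S(x)$ in which all labels equal $x$. For standard $S$, let $Z_i(S)$ be the average of $|x^\top u|^i$ over its labelled products.

The adversary computes the posterior $\mu_t(u)\propto\prod_{t'<t}p_u(i_{t'}|S_{t'})$. It then takes

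$$
A_t=\text{the half of }Q\text{ on which }x\mapsto\mathbb E_{u\sim\mu_t}(x^\top u)^{2s}\text{ is smallest}, \tag{5}
$$

breaking ties in a fixed way. This rule uses past offers and sales only. It does not use $u$ or the policy.

We need a reference model $\bar p$ and a number $\bar R$, neither depending on $u$. We also need constants $0<c_1\le1\le C_1$ and numbers $\kappa_t\ge0$ with $\sum_t\kappa_t\le C_1$. Write $\mathrm{KL}_u(S)=\mathrm{KL}(p_u(\cdot|S)\,\|\,\bar p(\cdot|S))$. The following conditions must hold for all $u$.

* **(L1)** If $S$ is standard, then $|R_u(S)-\bar R|\le C_1\epsilon Z_s(S)$ and $\mathrm{KL}_u(S)\le C_1\epsilon^2Z_{2s}(S)$.
* **(L2)** If $x^\top u\ge1/2$, then $R_u(S(x))\ge\bar R+c_1\epsilon$.
* **(L3)** If $S$ is a nonstandard assortment in period $t$, then $R_u(S)\le\bar R-c_1/K$ and $\mathrm{KL}_u(S)\le C_1\epsilon/(Kn^s)+\kappa_t$.

**Lemma 3.** *There are $c_0\in(0,1]$ and $n_0$, depending only on $s,c_1,C_1$, with the following property. Suppose that $n\ge n_0$ and that (L1)–(L3) hold with*

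$$
\epsilon=c_0\sqrt{n^{s+1}/T}\le c_1/(2C_1K).
$$

*Then, under rule (5), every policy has regret at least $c_1\epsilon T/2$ for some $u$.*

In each application we verify (L1)–(L3) for all $\epsilon\le(nK)^{-C}$, with $c_1$ and $C_1$ independent of $\epsilon$ and $n$. This covers all $T\ge(nK)^{C'}$.

#### 4.1.2 Polynomial utilities

Let $n=d$ and $\tau=\epsilon^{1/s}$. Let $\Theta$ be the ball of radius $\tau$, and let $\theta_0=\tau u$. A product has features $(y,x)$, both of norm at most one, and utility

$$
U=y^\top\theta+(x^\top\theta)^s.
$$

Choices are logit with $w_0=K$. Thus (A1) holds with $L=C$.

For each $x\in A_t$ there are $K$ labelled products with features $(0,x)$ and revenue $1$. There is also one *test* product with revenue $0$. For $t\le\lceil T^\alpha\rceil$ its features are $(\varrho\mathbf e_i,0)$, where $\mathbf e_i$ is a uniformly random coordinate vector and $\varrho=\tau^{k-1}/\sqrt{Kd^s}$. Afterwards its features are zero.

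Offering the test product alone is an exploration rule. The purchase probability has derivative at least $c/K$ in $U$, so

$$
\bar H(\theta)^2\ge c\varrho^2\|\theta-\theta_0\|^2/(dK^2).
$$

Since $\|\theta-\theta_0\|\le2\tau$, (A2) holds with $\lambda=c/(K^3d^{s+1})$.

The standard assortments are those with $K$ labelled products. Let $\bar p$ be the model at $\theta=0$, and let $\bar R=1/2$.

A standard assortment earns $w/(1+w)$, where $w$ is the average of $\exp(\epsilon(x^\top u)^s)$ over its labels. This gives (L2) and the revenue bound in (L1). Any other assortment earns at most

$$
\frac{K-1}{2K-1}+\frac{\epsilon}{4}\le\frac12-\frac1{8K}.
$$

For the divergences, set $U_0=0$ and note that

$$
\mathrm{KL}(q(U)\,\|\,q(0))=\int_0^1\xi\,\mathrm{Var}_{q(\xi U)}(U)\,d\xi\le\frac2K\sum_{j\in S}U_j^2\qquad\text{if }\|U\|_\infty\le1 .
$$

This completes (L1). For a nonstandard assortment it gives the bound $2\epsilon^2+2\epsilon^{2k/s}/(Kd^s)$. The second term occurs only for $t\le\lceil T^\alpha\rceil$, and the first is at most $2\epsilon/(Kd^s)$.

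If $\alpha\ge1/2$, then $2k/s\ge1$, so (L3) holds with $\kappa_t=0$. If $\alpha<1/2$, take $\kappa_t$ to be the second term. Since $k/s\ge\alpha$,

$$
\sum_t\kappa_t\le4T^\alpha(d^{s+1}/T)^\alpha d^{-s}\le4.
$$

Lemma 3 now proves the theorem. ∎

## 5 Nested and mixed logit models

In this section $v_{tj}\in\mathbb R^n$ with $\|v_{tj}\|\le1$, and all coefficient vectors have norm at most $B$, where $B\ge1$. For each model we define a $\Gamma$ for which all choice probabilities are at least $\Gamma^{-C}$ and Lemma 1 applies with $L=\Gamma^C$. Algorithm 1 uses the corresponding $\omega$.

### 5.1 Nested logit

Each product belongs to a known one of $m$ nests. The parameter is $\theta=(\beta,\gamma_1,\dots,\gamma_m)$, with dissimilarities $\gamma_l\in[\gamma_{\min},1]$. Thus $d=n+m$.

Let $S_l$ be the set of offered products in nest $l$, and let $U_j=v_{tj}^\top\beta$. Omitting empty nests, the probability of choosing $j\in S_l$ is

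$$
p_{\theta,t}(j|S)=e^{(U_j-Y_l)/\gamma_l}\cdot\frac{e^{Y_l}}{w_0+\sum_{l'}e^{Y_{l'}}},\qquad Y_l=\gamma_l\log\sum_{i\in S_l}e^{U_i/\gamma_l}.
$$

Put $\Gamma=dKw_0e^{B/\gamma_{\min}}$.

**Theorem 3.** *For arbitrary features, Algorithm 1 with $T_0=0$ has regret at most $C\sqrt m\,d\sqrt T\log(\Gamma T)+\Gamma^C$, where $C$ is universal.*

The exponent $1$ is optimal, because $\gamma_l\equiv1$ gives MNL. Indeed, the construction of Section 4.1.2 with $s=1$ and no test product is an MNL instance with regret at least $cn\sqrt T$.

The proof uses the inversion formula of Berry (1994). It implies that the parameters that give the same probabilities on an assortment form an affine set. The next lemma is a quantitative version of this fact.

**Lemma 4.** *Let $h=\theta-\theta_0$ and $\phi(\theta)=(h,h/\gamma_1,\dots,h/\gamma_m)$. There are a number $P=\Gamma^C$ and matrices $J_t',J_t$ of norm at most $P$, not depending on $\theta$, such that for all $\theta\in\Theta$,*

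$$
P^{-1}\|J_t'h\|\le H_t(\theta)\le P\|J_t'h\|,\qquad \big|H_t(\theta)-\|J_t\phi(\theta)\|\big|\le PH_t(\theta)^2 .
$$

*Proof of Theorem 3.* Apply Lemma 2 to the first comparison, with $\rho=P$. This gives $\sum_tW_t^2\le\Gamma^C\log^2(\Gamma T)$. The periods with $W_t>1/(2P)$ therefore contribute at most

$$
2P\sum_tW_t^2\le\sqrt T+\Gamma^C
$$

to (2). In the other periods, the second comparison gives (3) with $\rho=2$ and $D=(m+1)d$. Now use (4). ∎

### 5.2 Mixed logit

Each customer belongs to one of $m\ge2$ unobserved segments:

$$
p_{\theta,t}(j|S)=\sum_{l=1}^m\pi_l\,\frac{\exp(v_{tj}^\top\beta_l)}{w_0+\sum_{i\in S}\exp(v_{ti}^\top\beta_l)} .
$$

The weights $\pi_l\ge\pi_{\min}$ and the coefficients $\beta_l$ are all unknown, so $d=m(n+1)$. Write $\beta_{01},\dots,\beta_{0m}$ for the true coefficients. They may coincide.

We take $w_0\ge2$ to be an integer. This is used only to ensure that finitely many derivatives of the link function are nonzero. Some such condition is needed: if $w_0=1$, single-product offers cannot distinguish an equal mixture of $\beta$ and $-\beta$ from the coefficient $0$.

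In place of (A2) we use a condition on the features alone.

* **(A3)** There is an exploration rule of length $\lceil\sqrt T\rceil$ that offers a single product. On every subspace of dimension between $1$ and $2m$, the projection of its feature vector has density at least $\lambda$ on the centered ball of radius $\lambda$. Here $\lambda\in(0,1]$.

For example, take the uniform law on a ball of radius $\varrho\le1$ in $\mathbb R^n$, with $n\ge2$. Its $i$-dimensional marginal density is proportional to $(1-\|x\|^2/\varrho^2)^{(n-i)/2}$. The value at the origin is at least $1/6$, since every unit ball has volume below $6$. Hence (A3) holds with $\lambda=\min\{1/12,\varrho/\sqrt n\}$.

Put $\Gamma=dKw_0e^B/(\lambda\pi_{\min})$.

**Theorem 4.** *Assume (A3). Algorithm 1 with $T_0=\lceil\sqrt T\rceil$ has the following guarantees, where $C$ depends only on $m$.*

1. *If the true coefficients are pairwise at least $\Delta\in(0,1]$ apart, the regret is at most $Cd^{3/2}\sqrt T\log(\Gamma T)+(\Gamma/\Delta)^C$.*
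2. *If $m=2$, the regret is at most $Cd^{2}\sqrt T\log(\Gamma T)+\Gamma^C$.*
3. *For every $m$, the regret is at most $Cd^{5/2}\sqrt T\log(\Gamma T)+\Gamma^C$.*

**Theorem 5.** *Let $d\ge C$ and $T\ge(dK)^C$. In each case below there is a mixed logit model in which every policy has at least the stated regret on some instance. The instance satisfies (A3) with $\Gamma\le(dK)^C$, and its exploration rule is available in all $T$ periods.*

1. *For $m\ge2$ and separation $\Delta=1$, the regret is at least $cd^{3/2}\sqrt T$.*
2. *For $m\ge2$, the regret is at least $cd^2\sqrt T$.*
3. *For $m\ge5$, and also for $m=4$ when $K=1$, the regret is at least $cd^{5/2}\sqrt T$.*

*The constants depend only on $m$ in part 1, and only on $m$ and $K$ in parts 2 and 3.*

### 5.3 Proof of Theorem 4

Write $O_*(x)$ for a quantity of norm at most $\Gamma^Cx$, and put $\eta=T^{-0.11}$. Let $V$ be the span of the true coefficients, and let $\bar\beta$ be their mean under the true weights. For a candidate $\theta$, write

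$$
\beta_l=y_l+h_l,\qquad y_l\in V,\quad h_l\perp V .
$$

**Lemma 5.** *If $\bar H(\theta)^2\le2\omega/\sqrt T$, then:*

* *(a) $\|h_l\|=O_*(\eta)$ for all $l$.*
* *(b) Each candidate coefficient is within $O_*(\eta^{1/m})$ of a true coefficient, and conversely.*
* *(c) $\|h_l\|\prod_{i\ne l}\|\beta_l-\beta_i\|=O_*(\eta^2)$ for all $l$.*
* *(d) $\sum_l\pi_l\beta_l-\bar\beta=O_*(\eta^2)$.*
* *(e) $p_{\theta,t}(\cdot|S)-p_{\theta_0,t}(\cdot|S)=O_*(\eta^2)$ for all $t$ and $S$.*

On $\mathcal E$, the lemma applies to every $\theta\in\mathcal C_{T_0}$.

Say that a function $X$ of $\theta$ and the offered features has a *lift of dimension $D$* if $X=J\phi(\theta)+O_*(\eta^5)$ on $\mathcal C_{T_0}$. Here $\phi(\theta)\in\mathbb R^D$ does not depend on the features, $J$ does not depend on $\theta$, and both are $O_*(1)$.

#### 5.3.1 Arbitrary segments

Fix an assortment. Write $q(\beta)$ for the vector of logit probabilities of a segment with coefficient $\beta$, and put $g=p_\theta-p_{\theta_0}$. Expanding in $h_l$ and using (a) gives

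$$
g=X_0+X_1+X_2+X_3+X_4+O_*(\eta^5), \tag{6}
$$

where

$$
X_0=\sum_l\pi_lq(y_l)-p_{\theta_0},\qquad X_i=\frac1{i!}\sum_l\pi_l\nabla^iq(y_l)[h_l^{\otimes i}]\quad(i\ge1).
$$

Each $X_i$ has a lift of dimension $Cn^i$. To see this, assign each $l$ to a true coefficient $\beta_{0l'}$ nearest to $\beta_l$. By (b), the vector $y_l-\beta_{0l'}$ has norm $O_*(\eta^{1/m})$. It lies in $V$, which has dimension at most $m$.

Expand $\nabla^iq(y_l)$ about $\beta_{0l'}$ to degree $5m$, in orthonormal coordinates on $V$. The error is $O_*(\eta^5)$. What remains of $X_i$ is linear in the constant $1$ and the tensors

$$
\sum_{l\text{ assigned to }l'}\pi_l\,(y_l-\beta_{0l'})^{\mathbf a}\,h_l^{\otimes i},\qquad l'\le m,\quad|\mathbf a|\le5m,
$$

where $\mathbf a$ is a multi-index. The number of these tensors is bounded in terms of $m$ alone.

In particular, $g$ has a lift of dimension $Cn^4$.

#### 5.3.2 Separated segments

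Suppose that $T\ge(\Gamma/\Delta)^C$. By (b), each true coefficient has a candidate within distance $\Delta/4$. These $m$ candidates are distinct, so they are all the candidates, and they are pairwise at least $\Delta/2$ apart.

Now (c) gives $\|h_l\|=O_*(\eta^2\Delta^{1-m})$. Thus $X_3$ and $X_4$ are $O_*(\eta^5)$, and $g$ has a lift of dimension $Cn^2$.

#### 5.3.3 Two segments

Here the quartic term need not be small, but an identity for the logit eliminates it. Put $h=h_1$. By (c) and (d),

$$
\|y_l-\bar\beta\|\,\|h_l\|=O_*(\eta^2),\qquad h_2=-(\pi_1/\pi_2)h+O_*(\eta^2).
$$

Let $\zeta_i=(\pi_1+\pi_2(\pi_1/\pi_2)^i)/i!$. Then

$$
X_2=\zeta_2\nabla^2q(\bar\beta)[h^{\otimes2}]+O_*(\eta^3),\qquad X_4=\zeta_4\nabla^4q(\bar\beta)[h^{\otimes4}]+O_*(\eta^5).
$$

Let $\langle\cdot\rangle$ denote the average over $j\in S\cup\{0\}$ with weights $q_j=q_j(\bar\beta)$, and set $v_0=0$. Define $z_j=v_j^\top h-\langle v^\top h\rangle$ and $\xi_j=z_j^2-\langle z^2\rangle$. Expanding $q_j(\bar\beta+xh)=q_je^{xz_j}/\langle e^{xz}\rangle$ in the scalar $x$ gives

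$$
\nabla^2q_j[h^{\otimes2}]=q_j\xi_j,\qquad
\nabla^4q_j[h^{\otimes4}]=q_j\big(\xi_j^2-4\langle z^2\rangle\xi_j-\langle\xi^2\rangle-4z_j\langle z\xi\rangle\big).
$$

Therefore $\nabla^4q[h^{\otimes4}]=A(h)\,\nabla^2q[h^{\otimes2}]$, where

$$
A(h)_{ji}=(\xi_j-4\langle z^2\rangle)\mathbf 1\{i=j\}-q_j(\xi_i+4z_jz_i).
$$

The entries of $A(h)$ are quadratic forms in $h$. Put $E=(\zeta_4/\zeta_2)A(h)$, which is $O_*(\eta^2)$. Since $X_2=g-X_0-X_1+O_*(\eta^3)$, we get

$$
X_4=E(g-X_0-X_1)+O_*(\eta^5).
$$

Substituting this into (6) gives

$$
(\mathrm{Id}-E)g=X_0+X_1+X_2+X_3-E(X_0+X_1)+O_*(\eta^5).
$$

If $\phi$ lifts $X_0+X_1$, then $(\zeta_4/\zeta_2)\,h\otimes h\otimes\phi$ lifts $E(X_0+X_1)$. Hence $(\mathrm{Id}-E)g$ has a lift of dimension $Cn^3$.

#### 5.3.4 From lifts to regret

Set $E=0$ in the cases of Sections 5.3.1 and 5.3.2. Define the norm $\|g\|_\circ^2=\sum_jg_j^2/p_{\theta_0}(j)$. For $T\ge\Gamma^C$ three things hold:

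* The matrix $E$ has operator norm at most $1/2$ for $\|\cdot\|_\circ$.
* The error $O_*(\eta^5)=O_*(T^{-0.55})$ is at most $T^{-1/2}/2$ in this norm.
* By (e), $p_\theta\le2p_{\theta_0}$. Consequently $\frac13\|g\|_\circ\le H_t(\theta)\le\|g\|_\circ$.

Dividing row $j$ of $J$ by $\sqrt{p_{\theta_0}(j)}$ now gives (3) with $\rho=6$. The three parts follow from (2) and (4), with $D=Cn^2$, $Cn^3$ and $Cn^4$ respectively. For smaller $T$, the additive term covers the regret. ∎

### 5.4 Proof of Theorem 5

We apply Lemma 3 with features in $\mathbb R^{n+1}$. In every period the catalog contains a test product with revenue $0$, whose feature vector is uniform on a ball of radius $\varrho$. This gives (A3). The reference model $\bar p$ is obtained by setting $\tau=0$ below. We bound KL divergences by $\chi^2$ divergences.

#### 5.4.1 Separated segments

Take $s=2$, $\tau=\sqrt\epsilon$, $w_0=4K$ and $\varrho=1/(n\sqrt K)$. The segments have equal weights and coefficients

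$$
\beta_1=(1,\tau u),\qquad\beta_2=(2,-\tau u),\qquad\beta_l=(l,0)\quad(l\ge3).
$$

Each $x\in A_t$ gives $K$ products with features $(0,x)$ and revenue $1$. The standard assortments consist of $K$ labelled products, and $\bar R=1/5$.

First suppose that $S$ contains only labelled products. Put $z_j=x_j^\top u$ and $z_0=0$. Then

$$
p_u(j)-\bar p(j)=\frac1m\int_{-\tau}^{\tau}(\tau-|\xi|)\,\frac{d^2}{d\xi^2}q_j(\xi z)\,d\xi .
$$

The second derivative equals $q_j[(z_j-\bar z)^2-\mathrm{Var}(z)]$, where the mean $\bar z$ and the variance are taken under $q(\xi z)$.

For $\tau\le1/4$ we have $1-q_0\le1/4$, and $c/K\le q_j\le C/K$ for $j\in S$. By the Cauchy–Schwarz inequality, $\bar z^2\le\frac14\sum_jq_jz_j^2$. Hence

$$
-\frac{d^2q_0}{d\xi^2}=q_0\Big(\sum_jq_jz_j^2-2\bar z^2\Big)
$$

lies between two positive constant multiples of $K^{-1}\sum_jz_j^2$. This proves (L2) and the revenue bound in (L1). The integral formula also gives

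$$
|p_u(j)/\bar p(j)-1|\le C\epsilon\Big(z_j^2+K^{-1}\sum_iz_i^2\Big),
$$

which proves the divergence bound in (L1).

Now let $S$ be nonstandard. Removing the test product can only raise the revenue. So

$$
R_u(S)\le\frac{K-1}{5K-1}+C\epsilon\le\frac15-\frac1{10K}.
$$

At $\tau=0$ the utility vectors of segments 1 and 2 differ by at most $\varrho$ in $\ell_\infty$. Their first-order terms in $\tau$ therefore cancel up to $C\tau\varrho\,\bar p(j)$. It follows that

$$
\mathrm{KL}_u(S)\le C(\tau\varrho+\tau^2)^2\le C\epsilon/(Kn^2).
$$

This is (L3), and Lemma 3 gives part 1.

#### 5.4.2 Merging segments

Take $w_0=2$ and $\varrho=1/n$. The catalog contains $K-1$ *anchor* products with zero features and revenue $1$. Offered together, they earn $R_A=(K-1)/(K+1)$.

Each $x\in A_t$ gives one product with features $(1,x)/\sqrt2$ and revenue $R_A+\varsigma$, where

$$
\varsigma=\frac{1-R_A}{8K(K+1)}.
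$$

A standard assortment consists of all the anchors and one labelled product.

Each triple $(f_l,b_l,a_l)$ in the following table defines a segment with weight $wf_l$ and coefficient $\sqrt2\,(\log(K+1)+b_l,\ a_l\tau u)$. If $w<1$, a further segment has weight $1-w$ and coefficient $0$. Segments can be split into identical copies to reach any larger $m$. Define $\tau$ by $\epsilon=w\tau^s$.

| Part | $s$ | $w$ | Triples $(f_l,b_l,a_l)$ |
|---|---|---|---|
| 2 | $3$ | $1$ | $(\frac23,0,1)$ and $(\frac13,0,-2)$ |
| 3 | $4$ | $n^{-4}$, or $1$ if $K=1$ | $(\frac25,-1,\pm1)$ and $(\frac1{10},1,\pm2)$ |

Let $z=x^\top u$. In $S(x)$, the labelled product is bought with probability

$$
P=\frac{1-w}{K+2}+w\sum_lf_l\,\sigma(b_l+a_l\tau z)=\bar P+\epsilon z^s\big(\chi_s+O(\tau^2)\big),
$$

where $\bar P$ is the value at $\tau=0$.

For $s=3$, the expansion $\sigma(x)=\frac12+\frac x4-\frac{x^3}{48}+O(x^5)$ gives $\chi_3=1/24$. For $s=4$, the odd terms cancel within each pair, and the quadratic terms cancel because $\sigma''$ is odd. This leaves $\chi_4=\sigma^{(4)}(1)/10>0$.

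The revenue is $R_A+\varsigma P$. The other options share the probability $1-P$ in fixed proportions, and $\bar P$ is bounded away from $0$ and $1$. So (L1) and (L2) hold with $\bar R=R_A+\varsigma\bar P$.

A nonstandard assortment either has no labelled product or misses an anchor. Within any segment, its revenue minus $R_A$ has the sign of $\sum_{j\in S}e^{U_j}(r_j-R_A)-2R_A$. This quantity is at most

$$
\varsigma\sum_{j\in S\text{ labelled}}e^{U_j}-(1-R_A)\cdot\#\{\text{missing anchors}\}.
$$

Since $e^{U_j}\le8(K+1)$, it is nonpositive. Thus $R_u(S)\le\bar R-\varsigma\bar P$.

Finally, $\sum f_la_l=0$ within each group of segments with the same $b_l$. So first-order terms in $\tau$ cancel on every assortment, and $\mathrm{KL}_u(S)\le Cw^2\tau^4$. There are three cases.

* If $s=3$, this bound is $C\epsilon\tau\le C\epsilon/n^3$.
* If $s=4$ and $w=n^{-4}$, it is $C\epsilon/n^4$.
* If $s=4$ and $K=1$, the only nonempty nonstandard assortment is the test product. For it the bound improves to $C(\varrho\tau)^4=C\epsilon/n^4$.

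This proves (L3), and Lemma 3 gives parts 2 and 3. ∎

## 6 Conclusion and future directions

The rate $d\sqrt T$ for MNL extends to nested logit, but not to smooth choice models in general. When features react to sales, the optimal leading term is set by the number of Taylor terms that pure exploration cannot make negligible.

Several questions remain open. For three arbitrary segments, and for four when $K\ge2$, we only know that the exponent lies in $[2,5/2]$. We do not know whether mixed logit has a finite exponent without a random phase, or without a lower bound on the segment weights. It would also be useful to know which of these rates can be attained in polynomial time.

## Appendix: Proofs of technical lemmas

### A.1 Proof of Lemma 1

Let $\delta=1/(LT\sqrt{K+1})$. Choose a $\delta$-net $\mathcal N\subset\Theta$ with $|\mathcal N|\le(1+2L/\delta)^d\le(LKT)^{3d}$. Write $G_t(\theta)=\bar H(\theta)^2$ for $t\le T_0$, and $G_t(\theta)=H_t(\theta)^2$ otherwise. For $\theta'\in\mathcal N$, put

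$$
Y_t=\frac{\psi_t(\theta'|S_t)_{i_t}+L\delta}{\psi_t(\theta_0|S_t)_{i_t}} .
$$

Given the past and the offered features, $Y_t$ has mean at most $1-H_t(\theta')^2/2+1/T$. For $t\le T_0$ we also average over the features. It follows that

$$
\prod_{t'\le t}Y_{t'}\exp\big(G_{t'}(\theta')/2-1/T\big)
$$

is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$ it stays below $T|\mathcal N|$ for all $t$ and $\theta'$.

If $\|\theta-\theta'\|\le\delta$, then the likelihood ratio of $\theta$ to $\theta_0$ in period $t$ is at most $Y_t^2$. Also $|G_t(\theta)-G_t(\theta')|\le2\sqrt2L\delta\le2/T$. Therefore, for all $t$ and $\theta$,

$$
\ell_t(\theta)-\ell_t(\theta_0)+\sum_{t'\le t}G_{t'}(\theta)\le2\log(T|\mathcal N|)+4\le\omega .
$$

The sum is nonnegative, so $\theta_0\in\mathcal C_t$ for all $t$. For $\theta\in\mathcal C_t$ we have $\ell_t(\theta)-\ell_t(\theta_0)\ge-\omega$, so the sum is at most $2\omega$. ∎

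### A.2 Proof of Lemma 2

Define

$$
I_t=\Lambda^{-2}\,\mathrm{Id}+\sum_{t'\in\mathcal T,\ t'\le t}J_{t'}^\top J_{t'},\qquad x_t=\|J_tI_{t-1}^{-1/2}\|^2 .
$$

Let $t\in\mathcal T$ and $\theta\in\mathcal C_{t-1}$. The confidence sets are nested, so (3) applies to $\theta$ in all earlier periods of $\mathcal T$. Together with Lemma 1, this gives

$$
\phi(\theta)^\top I_{t-1}\phi(\theta)\le1+2\rho^2(2\omega+1)\le7\rho^2\omega .
$$

Using (3) again, and $W_t^2\le2$, we get

$$
W_t^2\le14\rho^4\omega\min\{1,x_t\}+2/T.
$$

Moreover,

$$
\min\{1,x_t\}\le2\log(1+x_t)\le2\log(\det I_t/\det I_{t-1}).
$$

The last terms sum to at most $2D\log(1+\Lambda^4T)$. ∎

### A.3 Proof of Lemma 3

Draw $u$ from the uniform law $\mu_1$ on $Q$. We bound the average regret from below, and we may assume that it is at most $\epsilon T$. Given the history, the current catalog and $S_t$ are independent of $u$, and $u$ has law $\mu_t$.

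*Step 1: the listed products are uninformative.* For each $u$, Khintchine's inequality bounds the average of $(x^\top u)^{2s}$ over $x\in Q$ by $(2s/n)^s$. By (5), every $x\in A_t$ therefore satisfies

$$
\mathbb E_{\mu_t}(x^\top u)^{2s}\le\delta:=2(2s/n)^s. \tag{7}
$$

Let $M$ be the number of periods in which $S_t$ is nonstandard. By (L1) and (L3), each of them costs at least $c_1/K-C_1\epsilon\ge c_1/(2K)$. Hence $\mathbb EM\le2K\epsilon T/c_1$.

Let $\mathcal I$ be the mutual information between $u$ and the full history. The chain rule gives $\mathcal I\le\sum_t\mathbb E\,\mathrm{KL}_u(S_t)$. Consequently

$$
\mathcal I\le C_1\epsilon^2\delta T+\frac{C_1\epsilon\,\mathbb EM}{Kn^s}+C_1
\le2C_1\big((2s)^s+1/c_1\big)c_0^2\,n+C_1 .
$$

For small $c_0$ and large $n_0$, this gives $\mathcal I+\log2\le n/128$.

*Step 2: a good product is listed.* Let $B_t$ be the set of $u$ such that $x^\top u<1/2$ for all $x\in A_t$. Its points are at Hamming distance more than $n/4$ from $A_t$.

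Apply the bounded differences inequality (McDiarmid, 1989) to both tails of the Hamming distance from $A_t$. This gives $\mu_1(A_t)\mu_1(B_t)\le e^{-n/16}$. Hence $\mu_1(B_t)\le e^{-n/32}$ for large $n$.

The data processing inequality now gives

$$
\mathrm{KL}(\mu_t\|\mu_1)\ge\mu_t(B_t)\,n/32-\log2 .
$$

The left side has expectation at most $\mathcal I$. Therefore $\Pr(u\in B_t)\le1/4$.

*Step 3: the seller misses it.* The loss in any period is nonnegative. By (L2), it is therefore at least

$$
c_1\epsilon\,\mathbf 1\{u\notin B_t\}-(R_u(S_t)-\bar R)_+ .
$$

By (L1), (L3) and (7), the subtracted term has expectation at most $C_1\epsilon\sqrt\delta$. This is at most $c_1\epsilon/4$ for large $n_0$. The expected loss is thus at least $c_1\epsilon/2$ in every period. ∎

### A.4 Proof of Lemma 4

Fix the assortment. For $j\in S_l$, let $b_j=e^{(U_j-Y_l)/\gamma_l}$ be the share of $j$ within its nest. A superscript $0$ denotes a value under $\theta_0$. Since $U_j^0=Y_l^0+\gamma_l^0\log b_j^0$, the residual

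$$
z_j:=U_j-Y_l^0-\gamma_l\log b_j^0=v_{tj}^\top(\beta-\beta^0)-(\gamma_l-\gamma_l^0)\log b_j^0
$$

is linear in $h$. Write $z=J_t'h$. Then $\|J_t'\|\le\Gamma^C$.

We also have

$$
z_j=Y_l-Y_l^0+\gamma_l\log(b_j/b_j^0),\qquad Y_l=\log\Big(w_0\sum_{i\in S_l}p(i)\big/p(0)\Big).
$$

All choice probabilities are at least $\Gamma^{-C}$. So these two formulas give $\|z\|\le\Gamma^CH_t(\theta)$.

Now hold $\gamma$ fixed and regard $\psi$ as a function of $z\in\mathbb R^S$. At $z=0$ the within-nest shares are $b_j^0$ and the nest values are $Y_l^0$. So $\psi$ equals $\psi_t(\theta_0|S_t)$ there, whatever $\gamma$ is.

The first two derivatives of $\psi$ in $z$ are bounded everywhere by $C/\gamma_{\min}^2$. In particular $H_t(\theta)\le\Gamma^C\|z\|$, which completes the first comparison.

Put $\bar z_l=\sum_{i\in S_l}b_i^0z_i$ and $\bar z=\sum_{i\in S}p^0(i)z_i$. The linear term of $\psi$ at $z=0$ has entries

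$$
\tfrac12\sqrt{p^0(j)}\,\Big(\frac{z_j-\bar z_l}{\gamma_l}+\bar z_l-\bar z\Big)\quad(j\in S_l),\qquad-\tfrac12\sqrt{p^0(0)}\,\bar z\quad(j=0).
$$

This vector has the form $J_t\phi(\theta)$ with $\|J_t\|\le\Gamma^C$. The remainder is at most $\Gamma^C\|z\|^2\le\Gamma^CH_t(\theta)^2$, which gives the second comparison. ∎

### A.5 Proof of Lemma 5

Let $\nu$ be the candidate mixing distribution minus the true one, and let $M_i=\int\beta^{\otimes i}\,d\nu$. We first show that $M_i=O_*(\eta^2)$ for $1\le i\le2m$.

*Step 1: derivatives of the link.* Let $f(x)=e^x/(w_0+e^x)$. Induction on $i\ge1$ shows that

$$
f^{(i)}(x)=\frac{w_0e^xF_i(e^x)}{(w_0+e^x)^{i+1}},
$$

where $F_i$ is an integer polynomial with $F_i(y)\equiv(-y)^{i-1}$ modulo $w_0$. The recursion is $F_{i+1}=(F_i+yF_i')(w_0+y)-(i+1)yF_i$. Thus $F_i(1)$ is a nonzero integer, and $|f^{(i)}(0)|\ge(w_0+1)^{-i-1}$.

*Step 2: moments.* Let $V'$ be the span of the true and candidate coefficients. It has dimension at most $2m$. If it is $\{0\}$, there is nothing to prove.

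For $x\in V'$, put $G(x)=\int f(x^\top\beta)\,d\nu$. This is the difference in purchase probabilities for a single product whose features project to $x$. By (A3), for $r\le\lambda$ the function $G(r\,\cdot)$ has $L^2$ norm at most $\lambda^{-1/2}r^{-m}\bar H(\theta)$ on the unit ball of $V'$.

On that ball, $G(rx)$ differs by at most $C(Br)^{30m}$ from the polynomial

$$
\sum_{1\le i<30m}\frac{r^if^{(i)}(0)}{i!}\,M_i[x^{\otimes i}].
$$

All norms on polynomials of degree below $30m$ in at most $2m$ variables are equivalent, with constants depending only on $m$. With Step 1, this gives

$$
\|M_i\|=O_*\big(r^{-3m}\bar H(\theta)+r^{28m}\big)\qquad(1\le i\le2m).
$$

Take $r=\lambda T^{-1/(120m)}$ and use $\bar H(\theta)\le\sqrt{2\omega}\,T^{-1/4}$. The right side becomes

$$
O_*\big(T^{-9/40}\sqrt{\log T}+T^{-7/30}\big)=O_*(\eta^2).
$$

The measure $\nu$ has total mass zero. Hence every polynomial $F$ of degree at most $2m$, with coefficients $O_*(1)$, satisfies

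$$
\int F\,d\nu=O_*(\eta^2). \tag{8}
$$

*Step 3: test polynomials.* Let $\Pi$ be the projection onto $V^\perp$. Recall that every segment has weight at least $\pi_{\min}$. Parts (a)–(d) follow from (8) with these choices.

* For (a), take $F=\|\Pi\beta\|^2$. It is nonnegative and vanishes at the true coefficients.
* For (b), take $F=\prod_l\|\beta-\beta_{0l}\|^2$, and then $F=\prod_l\|\beta-\beta_l\|^2$.
* For (c), take the coordinates of $\Pi\beta\prod_{i\ne l}e_i^\top(\beta-\beta_i)$, where $e_i$ is the unit vector along $\beta_l-\beta_i$. Only the candidate $\beta_l$ contributes to the integral. If $\beta_l=\beta_i$ for some $i\ne l$, the claim is trivial.
* For (d), take the coordinates of $\beta$.

For (e) we use the interpolation scheme of Kergin (1980). Fix an option $j$, and let $Q(\beta)=q_j(\beta)$. List the true and candidate coefficients as $x_1,\dots,x_{2m}$. Then

$$
Q(\beta)=Q(x_1)+\sum_{i=1}^n(\beta-x_1)_i\,Q_i(\beta),\qquad Q_i(\beta)=\int_0^1\partial_iQ\big(x_1+\xi(\beta-x_1)\big)\,d\xi .
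$$

The functions $Q_i$ again have bounded derivatives. Apply the same identity to them at $x_2$, and continue through $x_{2m}$.

This writes $Q$ as a polynomial of degree below $2m$ with coefficients $O_*(1)$, plus a remainder. Each term of the remainder contains a coordinate of $\beta-x_l$ as a factor, for every $l$. So the remainder vanishes on the support of $\nu$, and (8) gives (e). ∎
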